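\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage[many]{tcolorbox}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor={blue!80!black},citecolor={green!50!black}]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{informaltheorem}[theorem]{Informal Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newtcolorbox{bluebox}{enhanced, frame hidden, sharp corners, boxsep=0pt,
  before skip=5pt, after skip=5pt, colback=blue!5!white}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cube}{\{0,1\}^d}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
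\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\nets}{\cF^{\tau\text{-}\mathrm{LRH}}_{s,r}}
\newcommand{\trees}{\cF^{\mathrm{trees}}_{s,r}}

\title{Distilling networks into decision trees by probing at corners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network may compute a small decision tree without displaying it. Boix-Adser\`a \cite{Boi24} proved that an approximating tree can be extracted efficiently if the indicator of each node of the hidden tree is a linear function of the network's representation. That proof combines convex optimization, generalization bounds, Fourier analysis and determinant estimates.

We give a short proof that replaces these tools by one linear independence argument. The idea is to probe the representation at the two extreme corners of each candidate subcube, instead of at random inputs. The conclusion is also stronger: (1) the algorithm is deterministic, draws no samples, and returns an exactly equivalent tree; and (2) its running time is polynomial for trees of every depth, which answers a question of \cite{Boi24}.
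\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}\label{sec:intro}

To distill a model is to find a simpler one that makes nearly the same predictions \cite{BCN06,HVD15}. We consider the case in which a neural network on $\cube$ computes a decision tree of size $s$ and depth $r$, and we would like to write such a tree down.

The main algorithmic theorem of \cite{Boi24} does this under the \emph{linear representation hypothesis} (LRH). The hypothesis says that whether an input $x$ reaches a given node of the tree can be read off linearly from the network's representation $\varphi(x)\in\R^m$. The algorithm grows a list of candidate nodes level by level, discards those that fail a statistical test of linear representability, and assembles a tree from the rest. Most of the proof is spent on analyzing the test and on showing that few candidates pass it. For general input distributions, the resulting running time has a factor $2^{O(r)}$. This leaves two questions:
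\begin{enumerate}
\item \emph{Is there an elementary reason why the LRH makes distillation easy?}
\item \emph{Can the exponential dependence on the depth be removed?} (This is asked in \cite[Section~6]{Boi24}.)
\end{enumerate}

\subsection{Contributions}

One change to the test answers both questions.
\begin{itemize}
\item \textbf{A simpler proof}: The inputs that reach a node form a subcube, which is determined by its lowest and highest points, or \emph{corners}. We test the candidates on their corners only. Among the candidates that pass, distinct lower corners have linearly independent images under $\varphi$, and so do distinct upper corners. Hence at most $m^2$ candidates pass; see Section~\ref{sec:proof} for the complete proof.
\item \textbf{A stronger guarantee}: This count involves neither the depth, nor the input distribution, nor any norm, so none of these enters the running time; see Theorem~\ref{thm:main}.
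\end{itemize}

\begin{bluebox}
\begin{informaltheorem}[Exact distillation without samples]
If a network computes a decision tree and linearly represents its nodes, then an equivalent tree of no greater size or depth can be found deterministically in $\poly(d,m)$ time, counting each evaluation of the network or its representation as one step.
\end{informaltheorem}
\end{bluebox}

\begin{remark}[Comparison to the original proof]
We keep the two phases of \cite{Boi24}, a search followed by a dynamic program, but use none of its lemmas. The table shows what becomes of each step.
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.2\linewidth}|p{0.43\linewidth}|p{0.26\linewidth}}
 & \textbf{Proof in \cite{Boi24}} & \textbf{This proof} \\ \hline
Testing a candidate & Frank--Wolfe, Rademacher complexity and McDiarmid's inequality (Lemma~3.7 there) & Solve a linear system \\
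Counting survivors & Fourier expansion, two determinant bounds, and a reduction from approximate to exact representation (Lemma~3.8 there) & $\R^m$ has at most $m$ independent vectors \\
Building the tree & Hoeffding estimates, and a dynamic program over clauses and sizes & A dynamic program over subcubes \\
Failure probability & Union bound over adaptively chosen tests & No randomness \\
Uniform inputs & Truncation of the tree & No separate case
\end{tabular}
\end{center}
\end{remark}

\subsection{Related work}

\paragraph{Distillation under the LRH} The problem, the hypothesis, and the plan of growing and pruning paths with linear probes are due to \cite{Boi24}, which is the closest work to ours. Le and Weber \cite{LW26} adapt that plan to graph algorithms whose local update rule is a decision tree. They retain the statistical probe and a packing argument, and their running time is also exponential in the depth. We know of no earlier proof of the decision tree theorem along different lines.

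\paragraph{Learning decision trees with queries} When only the function can be queried, properly learning decision trees is NP-hard for general distributions \cite{KST23}, and is possible in almost polynomial time for the uniform distribution \cite{BLQT22}. Polynomial time is achievable if equivalence queries are available and the output need not be a tree. Two such algorithms are related to ours in spirit: Bshouty \cite{Bsh95} searches for extremal points in partial orders on the cube, and Beimel et al.\ \cite{BBB00} bound the progress of a learner by the rank of a matrix.

\paragraph{Borrowed techniques} The independence argument in Lemma~\ref{lem:corners} is the standard triangular criterion of the linear algebra method in combinatorics (see, e.g., \cite{BF92}). Dynamic programming over subcubes to find a smallest tree comes from \cite{GLR99,MR02}, and is also used in \cite{Boi24}. What we add is the choice of evaluation points: corners of the candidates in the first phase, and points in their pairwise intersections in the second.

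\subsection{Notation}

We order $\cube$ coordinatewise. The \emph{weight} of a point is its number of ones. A \emph{subcube} is a set $C=\{x\in\cube : a\le x\le b\}$, where $a\le b$ are points of $\cube$ called its \emph{lower and upper corners}. Thus $a$ is the unique point of least weight in $C$, and $b$ is the unique point of greatest weight. Coordinate $i$ is \emph{free} in $C$ if $a_i<b_i$, and is \emph{fixed} otherwise. For a free coordinate $i$ and $\sigma\in\{0,1\}$, we call the subcube $C_{i,\sigma}=\{x\in C: x_i=\sigma\}$ a \emph{half} of $C$. The indicator function of $C$ is $\one_C$.

\section{PAC-distillation and linear representations}\label{sec:defs}

We recall the setting of \cite{Boi24}. A network is given to us as a function $f:\cube\to\{0,1\}$ together with a representation $\varphi:\cube\to\R^m$. Evaluating either one at a point of our choice takes unit time, as does an arithmetic operation or comparison on real numbers. Finite precision is treated in Remark~\ref{rem:precision}.

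\begin{bluebox}
\begin{definition}[PAC-distillation; \cite{Boi24}]
An algorithm {\em $(\epsilon,\delta)$-distills} a class $\cF$ into a class $\cG$ if the following holds for every $f\in\cF$ and every input distribution $\cD$. Given the model $f$ and independent samples from $\cD$, with probability at least $1-\delta$ the algorithm outputs $g\in\cG$ satisfying $\mathbb{P}_{x\sim\cD}[g(x)\ne f(x)]\le\epsilon$.
\end{definition}
\end{bluebox}

A decision tree queries one input coordinate at each internal node, and outputs a label in $\{0,1\}$ at each leaf. Our target class $\trees$ consists of the explicitly given trees with at most $s$ nodes and depth at most $r$. \emph{We identify each node with the set $C$ of inputs that reach it.} Then $\one_C$ is the AND of the literals on the path to that node; these functions are the ``intermediate computations'' of \cite{Boi24}.

\begin{bluebox}
\begin{definition}[LRH for decision trees; \cite{Boi24}]\label{def:lrh}
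A network $(f,\varphi)$ belongs to $\nets$ if $f$ is computed by a tree $T\in\trees$ such that, for each node $C$ of $T$, some $w\in\R^m$ with $\|w\|\le\tau$ satisfies
\[
w\cdot\varphi(x)=\one_C(x)\qquad\text{for all }x\in\cube.
\]
\end{definition}
\end{bluebox}

We may assume that no path of $T$ queries a coordinate twice. Indeed, a repeated query has a known answer, and bypassing it does not change the inputs that reach any remaining node. So every node of $T$ is a subcube, the children of a node are halves of it, and we may take $r\le d$.

\section{Exact distillation of networks into decision trees}\label{sec:main}

\begin{bluebox}
\begin{theorem}[Under the LRH, trees can be extracted exactly]\label{thm:main}
There is a deterministic algorithm that, given $r$ and a network $(f,\varphi)\in\nets$, runs in $\poly(d,m)$ time and returns a tree $\hat T\in\trees$ with $\hat T(x)=f(x)$ for all $x\in\cube$. In particular, it $(0,0)$-distills $\nets$ into $\trees$ with no samples.
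\end{theorem}
\end{bluebox}

\paragraph{Significance of this result} Let $B\ge\max_x\|\varphi(x)\|$. Theorem~3.6 of \cite{Boi24} states that, for $\epsilon,\delta\in(0,1)$, the class $\nets$ can be $(\epsilon,\delta)$-distilled into $\trees$ with
\[
\poly(d,m,1/\epsilon,s,2^r,\log(1/\delta),\tau,B)\text{ time}
\quad\text{and}\quad
\poly(1/\epsilon,s,\log(d/\delta),\log(\tau B))\text{ samples},
\]
and that $2^r$ can be dropped from the time bound when $\cD$ is uniform. Theorem~\ref{thm:main} has the same hypothesis and implies both statements. It also shows that $2^r$ can be dropped for every $\cD$.

\begin{remark}[Finite precision]\label{rem:precision}
Exact real arithmetic is only a convenience. It suffices to know each coordinate of $\varphi(x)$ to $O(\log(m(1+\tau)(1+B)))$ bits, and the running time is then polynomial in the bit model; see Appendix~\ref{app:precision}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

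Say that a subcube $C$ is \emph{represented on} a set $X\subseteq\cube$ if the linear system
\begin{equation}\label{eq:probe}
w\cdot\varphi(x)=\one_C(x)\qquad\text{for all }x\in X
\end{equation}
has a solution $w\in\R^m$. Gaussian elimination decides this in $\poly(d,m,|X|)$ time. By the LRH, the nodes of $T$ are represented on every $X$. The following lemma shows how to choose a small $X$ on which few other candidates are represented.

\begin{bluebox}
\begin{lemma}[Few subcubes pass a test at the corners]\label{lem:corners}
For any $\varphi:\cube\to\R^m$ and $X\subseteq\cube$, at most $m^2$ subcubes have both corners in $X$ and are represented on $X$.
\end{lemma}
\end{bluebox}

\begin{proof}
Take such subcubes $C^1,\dots,C^t$ with distinct lower corners $a^1,\dots,a^t$, listed in order of nondecreasing weight. Let $w^i$ solve \eqref{eq:probe} for $C^i$. Since $a^i$ is the unique point of least weight in $C^i$, no earlier $a^j$ lies in $C^i$. Therefore
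\[
w^i\cdot\varphi(a^i)=1\qquad\text{and}\qquad w^i\cdot\varphi(a^j)=0\quad\text{for all }j<i.
\]
So each $\varphi(a^i)\in\R^m$ lies outside the span of the earlier ones, and $t\le m$. Thus at most $m$ points occur as lower corners. Listing by nonincreasing weight shows in the same way that at most $m$ points occur as upper corners. A subcube is determined by its two corners.
\end{proof}

Algorithm~\ref{alg:main} uses this test to build a short list $\cP$ that contains every node of $T$, and then assembles a tree from the list.

\begin{algorithm}[ht]
\caption{Distillation by probing at corners; Theorem~\ref{thm:main}}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Inputs:} network $f$, representation $\varphi$, depth bound $r\le d$
\Statex \textbf{Output:} decision tree $\hat T$
\Statex
\Statex {\color{blue}\textbf{Phase 1: List the possible nodes.}}
\State $\cS_0\gets\{\cube\}$
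\For{$k=0,\dots,r$}
  \State $X_k\gets$ the set of all corners of members of $\cS_k$
  \State $\cP_k\gets\{C\in\cS_k : C\text{ is represented on }X_k\}$\label{line:test}
  \State $\cS_{k+1}\gets$ the set of all halves of members of $\cP_k$
\EndFor
\State $\cP\gets\cP_0\cup\dots\cup\cP_r$
\Statex
\Statex {\color{blue}\textbf{Phase 2: Assemble a tree.}} Initially every $\hat T(C)$ is undefined.
\State $Y\gets$ one point from each nonempty intersection $C\cap C'$ with $C,C'\in\cP$ (allowing $C=C'$)
\For{$k=r,\dots,0$ and each $C\in\cP_k$}
  \If{$f$ is constant on $Y\cap C$}\label{line:leaf}
    \State $\hat T(C)\gets$ a leaf labeled by that constant
  \ElsIf{$\hat T(C_{i,0})$ and $\hat T(C_{i,1})$ are both defined for some free coordinate $i$ of $C$}
    \State choose such an $i$ that minimizes the total size of these two trees\label{line:split}
    \State $\hat T(C)\gets$ the tree that queries $x_i$ and continues with $\hat T(C_{i,x_i})$
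  \EndIf
\EndFor
\State \Return $\hat T=\hat T(\cube)$
\end{algorithmic}
\end{algorithm}

\paragraph{Details for Phase 1} The members of $\cP_k$ have exactly $k$ fixed coordinates, and two properties hold:
\begin{itemize}
\item[(P1)] \emph{Every node of $T$ at depth $k$ belongs to $\cP_k$.} The root is in $\cS_0$. A node in $\cS_k$ passes the test in Line~\ref{line:test} by the LRH, so it is in $\cP_k$ and its children are in $\cS_{k+1}$.
\item[(P2)] \emph{$|\cP_k|\le m^2$.} This is Lemma~\ref{lem:corners} with $X=X_k$.
\end{itemize}
A subcube has at most $2d$ halves, so $|\cS_k|\le 2dm^2$ and $|X_k|\le 4dm^2$. There are at most $d+1$ levels, and hence Phase~1 takes $\poly(d,m)$ time.

\paragraph{Details for Phase 2} We first check that Line~\ref{line:leaf} decides whether $f$ is constant on all of $C$. Let $x\in C$, and let $C'$ be the leaf of $T$ that contains $x$. By (P1) we have $C'\in\cP$, so $Y$ contains a point $y\in C\cap C'$. As $x$ and $y$ reach the same leaf, $f(y)=f(x)$. Thus every value that $f$ takes on $C$ is already taken on $Y\cap C$.

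Next, we claim that the following hold for each $C\in\cP_k$:
\begin{itemize}
\item[(a)] If $\hat T(C)$ is defined, then it agrees with $f$ on $C$ and has depth at most $r-k$.
\item[(b)] If $C$ is a node of $T$, then $\hat T(C)$ is defined and is no larger than the subtree of $T$ rooted at $C$.
\end{itemize}
We use downward induction on $k$. If $f$ is constant on $C$, then $\hat T(C)$ is a correctly labeled leaf, and both claims hold. Suppose that $f$ is not constant on $C$. If $\hat T(C)$ is defined, then $k<r$ and it joins the trees of two complementary halves in $\cP_{k+1}$, so (a) follows by induction. If $C$ is a node of $T$, then it is an internal node, and its children lie in $\cP_{k+1}$ by (P1). By induction their trees are defined and are no larger than the corresponding subtrees of $T$. The coordinate that $T$ queries at $C$ is therefore one of the choices in Line~\ref{line:split}, which gives (b).

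At the root, (a) and (b) say that $\hat T$ is defined, computes $f$, has depth at most $r$, and has at most $s$ nodes.

Finally, $|\cP|\le(d+1)m^2$ by (P2), and $|Y|\le|\cP|^2$. Two subcubes can be intersected coordinate by coordinate. Each stored tree has at most $|\cP|$ nodes, since its nodes correspond to distinct members of $\cP$. Hence Phase~2 also takes $\poly(d,m)$ time. \qed

\section{Extensions and future directions}\label{sec:future}

\paragraph{Approximate representations} A trained network will satisfy the LRH only approximately, and the type of error matters.
\begin{itemize}
\item \emph{Pointwise error.} Appendix~\ref{app:precision} shows that exact recovery survives an error of $1/(2m+2)$ at every input. How large can this error be before polynomial-time recovery fails?
\item \emph{Mean-squared error.} It is remarked without proof in \cite[Appendix~A]{Boi24} that the guarantees there could be extended to an LRH that holds only on average. That variant is not part of the theorem considered here, and our argument does not cover it, because the corners may be atypical inputs. Is a running time polynomial in the depth possible in that setting?
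\end{itemize}

\paragraph{Other target classes} Lemma~\ref{lem:corners} uses only that each candidate set is determined by a bounded number of extreme points. It would be interesting to find similar test points for the gates of shallow circuits, or for the graph algorithms of \cite{LW26}.

\appendix

\section{Deferred proof for finite precision}\label{app:precision}

This appendix justifies Remark~\ref{rem:precision}; the proof of Theorem~\ref{thm:main} does not depend on it. We use one published result: whether a system of linear inequalities with rational coefficients has a real solution can be decided deterministically in time polynomial in its bit length \cite{Kha79}.

\begin{bluebox}
\begin{proposition}[Exact distillation from an approximate representation]\label{prop:precision}
Let $\eta=1/(2m+2)$, let $f$ be computed by $T\in\trees$, and let $\psi:\cube\to\mathbb{Q}^m$ have coordinates of bit length at most $L$. Suppose that for each node $C$ of $T$ there is $w\in\R^m$ such that
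\begin{equation}\label{eq:approx}
|w\cdot\psi(x)-\one_C(x)|\le\eta
\end{equation}
for all $x\in\cube$. Then a tree in $\trees$ that computes $f$ can be found deterministically with $\poly(d,m)$ evaluations of $f$ and $\psi$, and $\poly(d,m,L)$ bit operations.
\end{proposition}
\end{bluebox}

\begin{proof}
Change Line~\ref{line:test} of Algorithm~\ref{alg:main} so that it keeps $C$ if some $w$ satisfies \eqref{eq:approx} for all $x\in X_k$. This is a system of linear inequalities. Property (P1) holds as before, and Phase~2 does not use the representation. So it suffices to bound $|\cP_k|$ by a polynomial in $d$ and $m$.

Suppose that $C^1,\dots,C^{m+1}\in\cP_k$ have distinct lower corners $a^1,\dots,a^{m+1}$ of the same weight, and let $w^i$ be a solution for $C^i$. We have $a^j\in C^i$ exactly when $j=i$, so the square matrix $M_{ij}=w^i\cdot\psi(a^j)$ is entrywise within $\eta$ of the identity. Its rank is at most $m$, so $Mu=0$ for some $u\ne0$. But then
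\[
\|u\|_\infty=\|(I-M)u\|_\infty\le(m+1)\,\eta\,\|u\|_\infty=\tfrac12\|u\|_\infty,
\]
a contradiction. Hence at most $m$ lower corners of each weight occur, and the same argument applies to upper corners. There are $d+1$ possible weights, so $|\cP_k|\le(d+1)^2m^2$.
\end{proof}

Now let $(f,\varphi)\in\nets$, and let $\psi$ approximate $\varphi$ to within $\eta/(\tau\sqrt m)$ in each coordinate. By the Cauchy--Schwarz inequality, the vectors $w$ of Definition~\ref{def:lrh} satisfy \eqref{eq:approx}. The coordinates of $\varphi$ are at most $B$ in absolute value, so $L=O(\log(m(1+\tau)(1+B)))$ bits suffice for such a $\psi$, as claimed in Remark~\ref{rem:precision}.

\end{document}
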